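# RESOURCE ALLOCATION UNDER A SEPARABLE CONVEX BUDGET AT THE COST OF $n$ INDEPENDENT SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the following problem of Katoh, Ibaraki and Mine:

$$\text{Maximize } \sum_{i=1}^n x_i \ \text{ subject to } \sum_{i=1}^n f_i(x_i)\le R,\quad x_i\text{: nonnegative integers.}$$

Each $f_i$ is nondecreasing, convex and unbounded. Evaluations and arithmetic operations take constant time. Let an arbitrary binary search tree be given for each variable, and let $D$ be the total depth in these trees of the components of the greedy optimal solution. Our first algorithm inspects exactly $D$ pairs $f_i(k),f_i(k+1)$. The second runs in deterministic $O(D)$ time. With trees built in advance, its expected time is optimal up to a constant factor for every finitely supported product distribution of the solution. The third is randomized and needs an upper bound $\bar N$ on the optimal value. As $n$ and $\bar N/n$ tend to infinity, it makes at most $(1+o(1))\,n\log_\varphi(\bar N/n)$ evaluations in expectation, where $\varphi$ is the golden ratio. This matches a lower bound that we prove for deterministic algorithms.

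## 1. Introduction

The classical resource allocation problem with convex costs $f_i$ is

$$(1.1)\qquad P:\ \text{minimize } z(x)=\sum_{i=1}^n f_i(x_i)\ \text{ subject to } \sum_{i=1}^n x_i=N,\quad x\in\mathbb Z_+^n .$$

It amounts to selecting the $N$ smallest entries of $n$ sorted lists. Galil and Megiddo [7] solved it in $O(n(\log N)^2)$ time. Frederickson and Johnson [6] obtained $O(n\log(2+N/n))$, which is optimal in the worst case (see also Hochbaum [9]). Kaplan, Kozma, Zamir and Zwick [11] refined this to $O(n+\sum_i\log(1+x_i^*))$, where $x^*$ is the solution found.

Our subject is the problem in which the objective and the constraint change places:

$$(1.2)\qquad Q:\ \text{maximize } \sum_{i=1}^n x_i\ \text{ subject to } z(x)\le R,\quad x\in\mathbb Z_+^n .$$

Here each $f_i$ is nondecreasing, convex and unbounded, and $z(0)\le R$. Let $N^*$ be the optimal value and $\bar N$ a known positive integer upper bound on it. Katoh, Ibaraki and Mine [12, Theorem 4.6] solved $Q$ in $O(n^2(\log\bar N)^2)$ time and noted that [7] lowers this to $O(n(\log \bar N)^2)$. Hochbaum [10] later found $\varepsilon$-accurate solutions of the continuous nonlinear knapsack problem with budget $B$ in $O(n\log(B/\varepsilon))$ time. In view of [6, 9, 10], we do not regard the mere removal of the second logarithm as new.

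We prove a stronger statement. If the optimal Lagrange multiplier were known, each $x_i^*$ could be found by a separate search, using any binary search tree. Let $D$ be the total number of steps of these $n$ searches. Call the inspection of a pair $f_i(k),f_i(k+1)$ a *probe*. Without knowing the multiplier, we obtain the following in the unit-cost model.

* **Algorithm 1** makes exactly $D$ probes and takes $O(D\log(n+1))$ time. Together with a lower bound, this determines the worst-case number of probes for $Q$ as $n\log_2\lceil\bar N/n\rceil$, up to an additive $3n$.
* **Algorithm 2**, our main result, takes $O(D)$ time for any trees whose edges can be followed in constant time. One choice of trees gives $O(n+\sum_i\log(1+x_i^*))$ for $Q$, with no bound $\bar N$. If the $x_i^*$ have known finitely supported distributions with entropies $H_i$, trees built in advance give expected time $O(n+\sum_iH_i)$. This is optimal when the $x_i^*$ are independent.
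* **Algorithm 3** is randomized and economizes on single evaluations of the $f_i$. Given $\bar N$, it lowers the coefficient of $n\log_2(\bar N/n)$ from the $2$ of Algorithm 1 to $1/\log_2\varphi+o(1)\approx1.44$ in expectation, as $n$ and $\bar N/n$ grow. No deterministic algorithm has a smaller coefficient.

The closest earlier result is that of [11]. It concerns $P$, where every unit uses the same amount of the resource, and its bound corresponds to one particular tree. To our knowledge the $O(D)$ bound is new even for $P$. For example, it is $O(n)$ whenever each $x_i^*$ is one of a bounded number of known candidates, however far apart they are. Algorithms 1 and 2 also apply to a maximin problem with a nonconvex separable budget.

Several ingredients are borrowed. Discarding part of the list that holds the smallest or the largest inspected entry is a folklore rule for selection in sorted arrays, and Algorithm 1 adapts it to a budget. Resolving the median of many pending comparisons is the device of parametric search [14]. The new element in Algorithm 2 is a decision procedure whose work is paid for by the progress it causes. Algorithm 3 combines scaling [9], sampling in the manner of Floyd and Rivest [4], and Kiefer's Fibonacci search [13]. The lower bounds are in Section 6.

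## 2. Notations and Basic Concepts

Write $|x|=\sum_ix_i$ and $d_i(k)=f_i(k+1)-f_i(k)$, and let $\mathbf 1_j$ be the $j$-th unit vector. A vector $x$ is *feasible* if it is finite and $z(x)\le R$. Evaluations, comparisons, arithmetic operations and rounding take constant time.

It is convenient to treat a more general problem $G$. Each variable $i$ has a nondecreasing unbounded function $f_i$ on $\mathbb Z_+$, not necessarily convex, and real *keys* $c_i(0)\le c_i(1)\le\cdots$. We assume $z(0)\le R$. The *item* $(i,k)$ stands for raising $x_i$ from $k$ to $k+1$. A probe of it returns $f_i(k)$, $f_i(k+1)$ and $c_i(k)$ in constant time. Items are ordered by the lexicographic order $\prec$ of the triples $(c_i(k),i,k)$.

The *incremental sequence* starts at $x^{(0)}=0$. We obtain $x^{(t+1)}$ by adding the smallest of the $n$ items $(i,x_i^{(t)})$, so $x^{(t)}$ consists of the $t$ smallest items. The values $z(x^{(t)})$ are nondecreasing and unbounded. Problem $G$ asks for the last feasible member $x^*$ of the sequence.

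Let $x^+$ be the next member, and call the item $\gamma$ added at that step *critical*. An item $(i,k)$ is *low* if $k<x_i^*$, that is, if it precedes $\gamma$. Otherwise it is *high*. We adjoin a low dummy $\bot$ below all items and a high dummy $\top$ above them.

For an item $\mu$, let $x_i(\mu)\le\infty$ be the number of items of variable $i$ that are $\preceq\mu$. Then

$$(2.1)\qquad x(\mu)\le x^*\ \text{ if $\mu$ is low},\qquad x(\mu)\ge x^+\ \text{ if $\mu$ is high}.$$

**Proposition 2.1** (cf. [12, Lemma 3.1]). If the $f_i$ are convex and $c_i=d_i$, then $x^*$ is optimal for $Q$.

Proof: The number $z(x)-z(0)$ is the sum of the keys of $|x|$ distinct items, and all keys are nonnegative. Hence $|x|\ge|x^+|$ implies $z(x)\ge z(x^+)>R$. □

For $Q$, the symbol $x^*$ always denotes this solution. We use linear time median finding [2] and the following consequence of heap selection.

**Proposition 2.2** ([5]; [11, Theorem 3.3 and Section 4.1]). Let $m$ sorted lists be given, each of which can be read from its head in constant time per entry. The first $m$ entries of their merged order (all entries, if there are fewer) can be found as a set in deterministic $O(m)$ time.

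A *search tree* $T_i$ for variable $i$ is a binary tree whose nodes $v$ carry integer intervals $[l(v),u(v)]$. The root carries $[0,\infty]$, and $v$ is a leaf if $l(v)=u(v)$. An internal node has a split point $k(v)$ with $l(v)\le k(v)<u(v)$. Its left and right children carry $[l(v),k(v)]$ and $[k(v)+1,u(v)]$, and its item is $(i,k(v))$.

We require that every $x\in\mathbb Z_+$ is a leaf at some finite depth $D_i(x)$, and that a child can be obtained from its parent in constant time. Put

$$(2.2)\qquad D=\sum_{i=1}^nD_i(x_i^*)\ \ge n .$$

For a node $v$ of $T_i$, let $\mathrm{lo}(v)=(i,l(v)-1)$ and $\mathrm{hi}(v)=(i,u(v))$. These are read as $\bot$ if $l(v)=0$ and as $\top$ if $u(v)=\infty$, respectively. Apart from the dummies, they are items of ancestors of $v$. Along a downward path, $\mathrm{lo}$ never decreases and $\mathrm{hi}$ never increases.

Call $v$ *true* if it lies on the path to the leaf $x_i^*$. There are $D$ true internal nodes in all, and

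$$(2.3)\qquad v\text{ is true}\iff \mathrm{lo}(v)\text{ is low and }\mathrm{hi}(v)\text{ is high}.$$

Algorithms 1 and 2 keep a true node $v_i$ in each tree. Variable $i$ is *finished* if $v_i$ is a leaf, in which case $x_i^*=l(v_i)$ is known. Otherwise it is *live*, and the item of $v_i$ is *pending*.

## 3. Algorithm 1

One feasibility test always settles one of the two extreme pending items. Let $e$ and $e'$ be the smallest and the largest pending item, belonging to variables $j$ and $j'$. Put $y_i=k(v_i)$ for live $i$ and $y_i=x_i^*$ for finished $i$.

**Lemma 3.1.** Suppose that all $v_i$ are true, that $\beta$ is high, and that $\beta\preceq\mathrm{hi}(v_i)$ for all $i$. If $e'\succeq\beta$ or $y+\mathbf 1_j$ is infeasible, then $e'$ is high. Otherwise $e$ is low.

Proof: The case $e'\succeq\beta$ is clear. If $y+\mathbf 1_j$ is infeasible, it is not $\le x^*$. Then some live $i$ has $k(v_i)\ge x_i^*$. Its pending item is high, and so is $e'$.

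In the remaining case, suppose that $e$ is high. Then all pending items are high, so $y\ge x^*$. Write $\gamma=(g,x_g^*)$. We have $\gamma\preceq e\prec\beta$, whereas every finished $i$ has $(i,x_i^*)=\mathrm{hi}(v_i)\succeq\beta$. Thus $g$ is live. Either $g=j$, or the pending item of $g$ strictly follows $\gamma$ and $y_g\ge x_g^*+1$. In both cases $y+\mathbf 1_j\ge x^+$, contrary to feasibility. □

**Algorithm 1**

Step 1: Let $v_i$ be the root of $T_i$ for each $i$, and set $\beta\leftarrow\top$.

Step 2: If all variables are finished, output $x^*$ and stop. Otherwise determine $e$, $e'$, $j$ and $j'$.

Step 3: If $e'\succeq\beta$ or $z(y+\mathbf 1_j)>R$, move $v_{j'}$ to its left child and set $\beta\leftarrow\min\{\beta,e'\}$. Otherwise move $v_j$ to its right child. Go to Step 2.

**Theorem 3.2.** For any search trees, Algorithm 1 solves $G$, and hence $Q$, with exactly $D$ probes in $O(D\log(n+1))$ time. If $\bar N\ge N^*$ is given, $Q$ can be solved with at most $n\log_2\lceil\bar N/n\rceil+3n$ probes.

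Proof: By Lemma 3.1, Step 3 preserves the hypotheses of that lemma. It is therefore executed $D$ times. We probe the item of each internal node on reaching it, and these probes supply all the values used. We keep the pending items in a balanced tree and update $z(y)$ after each move. An iteration then takes $O(\log(n+1))$ time.

For the last claim let $s=\lceil\bar N/n\rceil$. Use the tree that splits at $s-1,2s-1,\ldots$ until it first goes left, and then bisects. It has $D_i(x)\le x/s+1+\lceil\log_2s\rceil$. Since $|x^*|\le ns$, we get $D\le n\log_2s+3n$. □

## 4. Algorithm 2

To avoid ordering the pending items, we decide whether their median is low or high. We maintain $\alpha$ and $\beta$ such that

$$(4.1)\qquad \alpha\text{ is low},\quad\beta\text{ is high},\quad \mathrm{lo}(v_i)\preceq\alpha\ \text{ and }\ \beta\preceq\mathrm{hi}(v_i)\ \text{ for all }i .$$

By (2.3), all $v_i$ are then true.

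**Subroutine ADVANCE:** For each live $i$, repeatedly move $v_i$ to the right if its item is $\preceq\alpha$, and to the left if its item is $\succeq\beta$. Stop at a leaf or when neither condition holds.

This preserves (4.1). Afterwards, let $m>0$ variables be live and let $\mu$ be the $\lceil m/2\rceil$-th smallest pending item. Then $\alpha\prec\mu\prec\beta$, so (4.1) gives $x_i(\mu)=x_i^*$ for every finished $i$.

For live $i$, the *$\mu$-path* starts at $v_i$. It goes right at items $\preceq\mu$ and left at other items, and it may be infinite. Each node $v$ on it satisfies

$$(4.2)\qquad \mathrm{lo}(v)\preceq\mu\prec\mathrm{hi}(v),\qquad\text{that is,}\qquad l(v)\le x_i(\mu)\le u(v).$$

Following these paths to their ends could cost far more than $D$, because they may leave the true paths early. We instead place two cursors $p_i$ and $q_i$ on each path. The cursors $p_i$ advance in an order that visits true nodes first if $\mu$ is low. The cursors $q_i$ do the same if $\mu$ is high.

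* An *upper move* takes, among the $p_i$ that are not leaves, the one with the largest $\mathrm{hi}(p_i)$, and advances it one step on its $\mu$-path.
* A *lower move* does the same with the nonleaf $q_i$ that has the smallest $\mathrm{lo}(q_i)$.

Ties go to the smaller index. Put $\overline y_i=u(p_i)$ and $\underline y_i=l(q_i)$ for live $i$, and $\overline y_i=\underline y_i=x_i^*$ for finished $i$. By (4.2),

$$(4.3)\qquad \underline y\le x(\mu)\le\overline y .$$

**Subroutine DECIDE($\mu$):** Set $p_i\leftarrow v_i$ and $q_i\leftarrow v_i$ for all live $i$. Set $\alpha'\leftarrow\alpha$ and $\beta'\leftarrow\beta$. Then repeat the following round.

(1) If $\overline y$ is feasible, set $(\alpha,\beta)\leftarrow(\mu,\beta')$ and return. If $\underline y$ is infeasible, set $(\alpha,\beta)\leftarrow(\alpha',\mu)$ and return.

(2) Make the following two assignments, skipping one whose index set is empty:
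$$\beta'\leftarrow\min\Big\{\beta',\ \max_{p_i\text{ nonleaf}}\mathrm{hi}(p_i)\Big\},\qquad \alpha'\leftarrow\max\Big\{\alpha',\ \min_{q_i\text{ nonleaf}}\mathrm{lo}(q_i)\Big\}.$$

(3) Make $m$ upper moves and $m$ lower moves, or as many of each as are possible.

**Lemma 4.1.** A round can be carried out in $O(m)$ time.

Proof: We keep the sum of $f_i(x_i^*)$ over the finished variables, so (1) and (2) take $O(m)$ time.

For (3), list the internal nodes of each $\mu$-path from $p_i$ onward. Order nodes by decreasing $\mathrm{hi}$, then by increasing variable index, then by increasing depth. Each list is sorted in this order and can be generated in constant time per entry. The $m$ upper moves pass exactly the first $m$ nodes of the merged order. Proposition 2.2 finds this set, and hence the new cursors, in $O(m)$ time. The lower moves are treated in the same way, with increasing $\mathrm{lo}$. □

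**Lemma 4.2.** DECIDE terminates and preserves (4.1). If it returns in round $r$, the next call of ADVANCE makes at least $rm/6$ moves.

Proof: By (2.1) and (4.3), the first return in (1) can occur only if $\mu$ is low, and the second only if $\mu$ is high.

*Case 1: $\mu$ is low.* Whenever (2) is reached, $\overline y$ is infeasible, so $\overline y_i>x_i^*$ for some $i$. If $i$ were finished or $p_i$ were a leaf, we would have $\overline y_i=x_i(\mu)\le x_i^*$. Hence some nonleaf $p_i$ has $\mathrm{hi}(p_i)$ high. The maximum in (2) is therefore high. Thus $\beta'$ stays high and at most $\beta$, and the assignment $(\alpha,\beta)\leftarrow(\mu,\beta')$ preserves (4.1).

Suppose that (2) is executed in round $t$. A nonleaf $p_i$ still exists, so the earlier rounds made exactly $(t-1)m$ upper moves. Each node $v$ passed by these moves had the largest $\mathrm{hi}$ among the nonleaf cursors at that time, and this maximum never increases. After (2) we therefore have

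$$(4.4)\qquad \mathrm{lo}(v)\preceq\mu,\qquad \beta'\preceq\mathrm{hi}(v).$$

By (2.3), these are $(t-1)m$ distinct true internal nodes. Hence $(t-1)m\le D$, and DECIDE terminates.

Let $r\ge2$ and take $t=r-1$. After the return, (4.4) reads $\mathrm{lo}(v)\preceq\alpha$ and $\beta\preceq\mathrm{hi}(v)$. Consider a node above $v$ on its $\mu$-path. Its item is $\preceq\mathrm{lo}(v)$ if the path goes right there, and $\succeq\mathrm{hi}(v)$ if the path goes left. So ADVANCE follows the path at least as far as $v$.

Thus, if $t_i$ of the $(r-2)m$ nodes belong to $T_i$, then $v_i$ moves at least $t_i-1$ times. This gives at least $(r-3)m$ moves in total. For any $r$, ADVANCE also moves each variable whose pending item is $\preceq\mu$, and there are at least $m/2$ of these. Finally, $\max\{1/2,\,r-3\}\ge r/6$ for every positive integer $r$.

*Case 2: $\mu$ is high.* Whenever (2) is reached, $\underline y$ is feasible, so $\underline y_i<x_i^+$ for some $i$. If $i$ were finished or $q_i$ were a leaf, we would have $\underline y_i=x_i(\mu)\ge x_i^+$. Hence some nonleaf $q_i$ has $l(q_i)\le x_i^+-1\le x_i^*$, which means that $\mathrm{lo}(q_i)$ is low. Thus $\alpha'$ stays low and at least $\alpha$, and (4.1) is preserved.

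After (2) in round $t$, the $(t-1)m$ nodes passed by lower moves satisfy $\mathrm{lo}(v)\preceq\alpha'$ and $\mu\prec\mathrm{hi}(v)$. At least $m/2$ pending items are $\succeq\mu$. Termination and the count of moves follow as in Case 1. □

**Algorithm 2**

Step 1 [Initialization]: Let $v_i$ be the root of $T_i$ for each $i$. Set $\alpha\leftarrow\bot$ and $\beta\leftarrow\top$.

Step 2: Call ADVANCE. If all variables are finished, output $x^*$ and stop.

Step 3: Find the median pending item $\mu$, call DECIDE($\mu$), and go to Step 2.

**Theorem 4.3.** For any search trees, Algorithm 2 solves $G$, and hence $Q$, in deterministic $O(D)$ time.

Proof: [Correctness] Condition (4.1) holds throughout, so every $v_i$ stays on the path to $x_i^*$. In particular, all calls of ADVANCE together make at most $D$ moves. By Lemma 4.2, each call after the first makes at least one move, so the algorithm stops.

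[Computational Complexity] Step 1 and the first call of ADVANCE take $O(n)$ time, and $n\le D$. Keep the live variables in a list. Consider an execution of Step 3 with $m$ live variables and $r$ rounds, and suppose that the next call of ADVANCE makes $M$ moves. By Lemma 4.1 the two steps take $O(rm+M)$ time. By Lemma 4.2 this is $O(M)$. The numbers $M$ sum to $D$. □

**Corollary 4.4.** Problems $G$ and $Q$ can be solved within the following bounds.

(a) For any given $y\in\mathbb Z_+^n$, the time is $O(n+\sum_i\log(1+|x_i^*-y_i|))$. For $y=0$ this is $O(n+\sum_i\log(1+x_i^*))$, which is $O(n\log(2+|x^*|/n))$.

(b) Let each $x_i^*$ have a known finitely supported distribution $\rho_i$ with entropy $H_i$ bits. After preprocessing that depends only on the $\rho_i$, the expected time is $O(n+\sum_iH_i)$. Independence is not required.

Proof: For (a), use doubling search [1]. Split at $y_i$, then at distances $1,2,4,\ldots$ in the indicated direction until the target is enclosed, and then bisect. The last estimate follows from concavity of the logarithm.

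For (b), Gilbert and Moore [8] give an order-preserving binary tree on the support of $\rho_i$ in which $x$ has depth at most $\log_2(1/\rho_i(x))+2$. At most two further splits isolate $x$ from its neighbouring integers. Complete the remaining intervals by doubling search. Then $\mathbb E\,D\le\sum_iH_i+4n$. □

Since the keys of $G$ need not be related to the $f_i$, the same bounds hold for other problems.

**Corollary 4.5.** Each problem below reduces to one instance of $G$ and $O(n)$ further operations, provided that its functions are evaluated in constant time.

(a) Problem $P$.

(b) Maximize $\min_ig_i(x_i)$ subject to $z(x)\le R$ and $x\in\mathbb Z_+^n$, where the $g_i$ are nondecreasing and the $f_i$ are as in $G$. This is the knapsack sharing problem [3] with a nonlinear budget.

(c) Maximize $\sum_ig_i(x_i)$ subject to $z(x)\le R$ and real $x\ge0$. Here the $g_i$ are strictly increasing and concave, the $f_i$ are as in $Q$, and all functions are linear between consecutive integers.

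Proof: (a) Use the keys $d_i(\min\{k,N-1\})$ and the constraint $|x|\le N$. Then $x^*$ consists of $N$ cheapest increments.

(b) Use the keys $g_i(k)$. Then $\min_ig_i(x_i^*)$ is the key of $\gamma$. Any $x$ with a larger objective value satisfies $x\ge x^+$ and is infeasible.

(c) Use the nondecreasing keys $d_i(k)/(g_i(k+1)-g_i(k))$. The key $\lambda$ of $\gamma$ is positive. Take the point between $x^*$ and $x^+$ at which $z=R$. It maximizes $\sum_i(\lambda g_i(x_i)-f_i(x_i))$ over all $x\ge0$ and makes the constraint tight, so it is optimal. □

## 5. Algorithm 3

We return to $Q$ and count single evaluations. Assume that $n\ge2$, that $\bar N\ge N^*$ is given, and that a coin of given bias can be tossed in constant time.

Let $Q_s$ denote $Q$ with $f_i(x)$ replaced by $f_i(sx)$. We describe a *refinement*, which obtains $x^*$ from the incremental solution $X$ of $Q_L$, for an integer $L$ with $2\le L\le2n^{1/3}$.

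Let $X'$ and $X''$ be the members of the incremental sequence of $Q_L$ with $|X'|=\max\{0,|X|-n\}$ and $|X''|=|X|+n$. Proposition 2.2, applied to the lists that run downward and upward from $X$, finds them in $O(n)$ time. Put

$$(5.1)\qquad a_i=L\max\{0,X_i'-1\},\qquad b_i=L(X_i''+1),\qquad w_i=b_i-a_i .$$

Then $W=\sum_iw_i\le4nL$.

**Lemma 5.1.** $a_i\le x_i^*<b_i$ for all $i$.

Proof: Give the item $(i,k)$ of $Q_L$ the triple $((f_i(Lk+L)-f_i(Lk))/L,\ i,\ Lk)$. These triples are ordered as the items of $Q_L$ are. By convexity, each lies weakly between the triples of the items $(i,Lk)$ and $(i,Lk+L-1)$ of $Q$. Hence the items of $Q_L$ whose triples precede that of $\gamma$ form a member $Y$ of the incremental sequence of $Q_L$, and

$$\lfloor x_i^*/L\rfloor\le Y_i\le\lceil x_i^*/L\rceil .$$

The vector $\lfloor x^*/L\rfloor$ is feasible in $Q_L$, and $LX$ is feasible in $Q$. By Proposition 2.1,

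$$\sum_i\lfloor x_i^*/L\rfloor\le|X|\le N^*/L\le\sum_i\lceil x_i^*/L\rceil .$$

So $|X|$ and $|Y|$ differ by at most $n$, and $X'\le Y\le X''$. The claim follows from $L(Y_i-1)<x_i^*<L(Y_i+1)$. □

Let $e_1\prec\cdots\prec e_W$ be the items $(i,k)$ with $a_i\le k<b_i$. Let $e_h$ have key $\delta_h$ and variable $i(h)$. This list is used only in the analysis. With $R'=R-z(a)$ and $K=N^*-|a|$, Lemma 5.1 gives $e_{K+1}=\gamma$ and

$$(5.2)\qquad \sum_{h\le K}\delta_h\le R'<\sum_{h\le K+1}\delta_h .$$

Put each variable $i$ into a sample $S$ independently with probability $\pi_i=\min\{1,Lw_i/n\}$. Define

$$(5.3)\qquad Z_t=\sum_{h\le t,\ i(h)\in S}\frac{\delta_h}{\pi_{i(h)}},\qquad \hat K=\max\{t: 0\le t\le W,\ Z_t\le R'\}.$$

Let $y$ be the vector obtained from $a$ by adding $e_1,\ldots,e_{\hat K}$. Then $\sum_i|y_i-x_i^*|=|\hat K-K|$.

**Lemma 5.2.** $\mathbb E|\hat K-K|=O(n)$.

Proof: For $\theta\ge0$, let $Z_t^\theta$ be $Z_t$ with each $\delta_h$ replaced by $\min\{\delta_h,\theta\}$. By independence,

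$$\operatorname{Var}Z_t^\theta\le\sum_{i:\ \pi_i<1}\frac{(\theta w_i)^2}{\pi_i}\le\frac{\theta^2nW}{L}\le4n^2\theta^2 .$$

Let $j\ge1$ be an integer. The event $\hat K<K-j$ requires $t=K-j\ge1$ and $Z_t>R'$. Take $\theta=\delta_t$, so that $Z_t=Z_t^\theta$. The event is impossible if $\theta=0$. Otherwise (5.2) gives $\mathbb EZ_t\le R'-j\theta$, and Chebyshev's inequality bounds its probability by $4n^2/j^2$.

The event $\hat K>K+j$ requires $t=K+1+j\le W$ and $Z_t\le R'$. Take $\theta=\delta_{K+1}$, which is positive by (5.2). The event implies $Z_t^\theta\le R'$, while $\mathbb EZ_t^\theta>R'+j\theta$. Its probability is again at most $4n^2/j^2$.

Therefore $\mathbb E|\hat K-K|\le1+\sum_{j\ge1}\min\{1,8n^2/j^2\}=O(n)$. □

**Lemma 5.3.** The vector $y$ can be computed in expected time $O(n\log L)$, with at most $n\log_\varphi L+O(n)$ evaluations in expectation.

Proof: Compute $R'$ and $Z_W$ from the values at $a$ and $b$. If $Z_W\le R'$, then $y=b$.

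Otherwise $\mu=e_{\hat K+1}$ is the critical item of the following instance of $G$. Its variables are those of $S$, and its budget is $R'$. Variable $i$ has the function $(f_i(a_i+k)-f_i(a_i))/\pi_i$ for $k\le w_i$, and the keys $d_i(a_i+k)$ for $k<w_i$. Its later items have cost $1$ and a common key larger than all the keys just defined. Corollary 4.4(a) finds $\mu$ in $O(|S|\log(nL))$ time. Since $\mathbb E|S|\le4L^2\le16n^{2/3}$, this is $O(n)$ in expectation.

Let $\mu=(j,k)$ have key $\lambda$. Then $y_j=k$. For $i\ne j$ and integers $a_i\le p<q\le b_i$, put $\sigma=(f_i(q)-f_i(p))/(q-p)$. By convexity $d_i(p)\le\sigma\le d_i(q-1)$. If $(\sigma,i)$ lexicographically precedes $(\lambda,j)$, then $(i,p)\prec\mu$ and $y_i>p$. Otherwise $(i,q-1)\succ\mu$ and $y_i<q$. When $q>b_i$, we know $y_i<q$ without any evaluation.

This test permits Fibonacci search. Let $F_1=F_2=1,\ F_3=2,\ldots$ be the Fibonacci numbers. Keep an open interval $(A,A+F_h)$ containing $y_i$, starting with $A=a_i-1$ and the least $F_h\ge w_i+2$. While $h\ge4$, apply the test to $p=A+F_{h-2}$ and $q=A+F_{h-1}$. The remaining interval has length $F_{h-1}$, and one of $p,q$ is reused in the next test. At $h=3$ the value $y_i$ is determined.

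The search uses at most $h-2\le\log_\varphi(w_i+2)+1$ evaluations, where $h$ is the initial index, and proportional time. By concavity, the sum over $i$ is at most $n\log_\varphi(4L+2)+n$. □

**Algorithm 3**

Step 1: Let $s$ be the least of $1,2,4,\ldots$ with $s\ge\bar N/n$, and let $\ell=\lceil(\log_2n)/3\rceil$. Solve $Q_s$ by Corollary 4.4(a) with $y=0$.

Step 2: If $s=1$, output the current solution and stop. Otherwise set $L\leftarrow\min\{s,2^\ell\}$ and $s\leftarrow s/L$.

Step 3 [Refinement]: With $Q_s$ in the role of $Q$ and the current solution in the role of $X$, compute (5.1), draw $S$, and find $y$ by Lemma 5.3. Solve $Q_s$ by Corollary 4.4(a) with this $y$. Go to Step 2.

**Theorem 5.4.** Let $n\ge2$ and let $\bar N\ge N^*$ be given. Algorithm 3 always returns an optimal solution of $Q$. Its expected time is $O(n\log(2+\bar N/n))$, and its expected number of evaluations is at most

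$$\Big(1+O\Big(\frac1{\log n}\Big)\Big)\,n\log_\varphi\lceil\bar N/n\rceil+O(n).$$

Proof: [Correctness] Corollary 4.4(a) returns the incremental solution of $Q_s$ whatever $y$ is. The last value of $s$ is $1$.

[Computational Complexity] Let $s_0\le2\lceil\bar N/n\rceil$ be the initial scale. The optimal value of $Q_{s_0}$ is at most $n$, so Step 1 uses $O(n)$ evaluations and $O(n+\log s_0)$ time.

By Lemma 5.2, the last operation of Step 3 takes expected time $O(n)$. By Lemma 5.3, each refinement therefore uses at most $n\log_\varphi L+O(n)$ evaluations and $O(n\log L)$ time in expectation. The product of the values of $L$ is $s_0$, and there are at most $1+(\log_2s_0)/\ell$ refinements. Summing gives both bounds. □

## 6. Lower Bounds

Here an algorithm knows $n$ and $R$, learns about the $f_i$ only at integer points, and must always return an optimal solution of $Q$. Its other computations are unrestricted. Parts (a) and (b) below are counting arguments. Part (c) adapts the classical optimality argument for Fibonacci search [13] to convex functions and a known budget.

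**Theorem 6.1.**

(a) Let $\rho_1,\ldots,\rho_n$ be finitely supported distributions on $\mathbb Z_+$ with entropies $H_i$. There is a random instance of $Q$, with the $x_i^*$ independent and distributed as $\rho_i$, on which every randomized algorithm makes at least $\sum_iH_i$ evaluations in expectation.

(b) Every randomized algorithm that reads the $f_i$ by probes makes, on some instance with $N^*\le\bar N$, at least $n\log_2\lceil\bar N/n\rceil-3n$ probes in expectation.

(c) If $\bar N\ge n$, every deterministic algorithm makes, on some instance with $N^*\le\bar N$, at least $(n-1)(\log_\varphi\lfloor\bar N/n\rfloor-3)$ evaluations.

Proof: For $t\in\mathbb Z_+^n$, take $R=1$, with $f_i(x)=0$ for integers $x\le t_i$ and $f_i(x)=2^x$ for integers $x>t_i$. These functions, interpolated linearly, are convex. The only optimal solution is $t$.

(a) Draw the $t_i$ independently from the $\rho_i$, and fix the random choices of the algorithm. Each evaluation has two possible answers, and the output determines $t$. The answer sequences thus form a binary prefix code for $t$. Its expected length is at least the entropy $\sum_iH_i$.

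(b) Let $M=\lceil\bar N/n\rceil$, and draw the $t_i$ independently and uniformly from $\{0,\ldots,M-1\}$. Fix the random choices and all components except $t_i$. A probe of $(i,k)$ tells only whether $t_i<k$, $t_i=k$ or $t_i>k$. By induction on $r$, at most $2^{r+1}-1$ values of $t_i$ are identified within $r$ such probes. The expected number of probes of variable $i$ is therefore at least

$$\sum_{r=0}^{\lfloor\log_2M\rfloor-1}\Big(1-\frac{2^{r+1}}M\Big)\ge\log_2M-3 .$$

Now average over what was fixed and sum over $i$.

(c) Let $M=\lfloor\bar N/n\rfloor$. The claim is trivial if $M<4$, so assume $M\ge4$. Take $R=\bar N$, $f_n(x)=x$, and $f_i(x)=x+2^{-h_i(x)}$ for $i<n$. Here $h_i(0)=0$, and $h_i(t_i)=\infty$ for one $t_i$ with $0<t_i<M$. The other values of $h_i$ are integers, strictly increasing before $t_i$ and strictly decreasing after it.

Every integer $x\ge1$ has a neighbour at which $2^{-h_i}$ is at least twice as large as at $x$. Hence $f_i$ is convex. It is nondecreasing because $f_i(1)\ge f_i(0)$. The optimal value is $\bar N$, and every optimal solution has $x_i=t_i$ for all $i<n$.

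An adversary builds each $h=h_i$ separately. It keeps integers $a<m<b$ such that $h$ is undefined exactly on $(a,b)\setminus\{m\}$. After $r$ evaluations at undefined points, it guarantees

$$h(m)-\max\{h(a),h(b)\}\ge M2^{M-r}.$$

Initially $(a,m,b)=(0,1,M)$, with $h(1)=M2^M$ and $h(x)=M-x$ for $x\ge M$. Note that always $r\le M-2$.

Suppose that an undefined point $q$ is evaluated. Say $m<q<b$; the other case is symmetric. With $\Delta=M2^{M-r-1}\ge M$, the adversary has two options.

1. Set $h(q)=h(m)-\Delta$, fill $(q,b)$ with decreasing integers, and pass to $(a,m,q)$.
2. Set $h(q)=h(m)+\Delta$, fill $(a,m)$ with increasing integers, and pass to $(m,q,b)$.

Both are possible and both preserve the guarantee. Put $V=\max\{b-a,\ \varphi(m-a),\ \varphi(b-m)\}$. One of the options leaves a new value of at least $V/\varphi$:

* If $V=\varphi(m-a)$, take option 1.
* If $V=\varphi(b-m)$, take option 2.
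* If $V=b-a$ and $q-a\ge V/\varphi$, take option 1.
* If $V=b-a$ and $q-a<V/\varphi$, then $\varphi(b-q)>V/\varphi$. Take option 2.

Thus $V\ge M\varphi^{-r}$ throughout. While $b-a\ge4$, at least two points are undefined, and the guarantee allows $h$ to be completed with either of them as $t_i$. A correct algorithm can therefore stop only when $b-a\le3$. Then $V<\varphi^3$, and so $r\ge\log_\varphi M-3$. This holds for each $i<n$. □

Since writing the output takes $\Omega(n)$ time, part (a) shows that Corollary 4.4(b) is optimal up to a constant factor for every finitely supported product distribution. Part (b) shows that the worst-case probe bound of Theorem 3.2 is optimal up to $6n$.

For single evaluations a gap remains. As $n$ and $\bar N/n$ grow, the best coefficient of $n\log_2(\bar N/n)$ lies between $1/\log_2\varphi$ and $2$ for deterministic algorithms, and between $1$ and $1/\log_2\varphi$ for randomized ones. In particular, we do not claim that Algorithm 3 is optimal among randomized algorithms.
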